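# Optimality conditions away from Zeno times for the minimal time problem for arbitrary Linear Complementarity Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove a maximum principle for the minimal time control of Linear Complementarity Systems (LCS) with arbitrary matrices, when the control set is a finite union of polyhedra and the minimizer has bounded controls. No bounded slope, transversality or well-posedness assumption is needed. The adjoint state is bounded and nonzero, and the conditions are imposed along the cells of a finite stratification built from the data. They hold on every compact interval that avoids a closed, nowhere dense set of Zeno times. This set is empty for piecewise analytic minimizers, and an example shows that it cannot be dropped.

**Keywords:** Minimum-time control, Complementarity problems, Maximum principle, Stratified systems.

## 1. INTRODUCTION

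We study first order conditions for the problem

$$T^*=\min T \tag{1}$$

$$\text{s.t.}\quad\begin{cases}\dot x=\phi(x,u),\quad u\in\mathcal U,\\ g(x,u)\le0,\quad h(x,u)=0,\qquad\text{a.e. on }[0,T],\\ 0\le G(x,u)\perp H(x,u)\ge0,\\ (x(0),x(T))=(x_0,x_f).\end{cases}\tag{2}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $\phi$ is locally Lipschitz, $g,h,G,H$ are strictly differentiable, and $\mathcal U$ is closed. We write $S$ for the closed set of pairs $(x,u)$ satisfying the pointwise constraints. All minimizers are assumed to have essentially bounded controls. The main case is the LCS

$$\dot x=Ax+Bv+Fu,\qquad 0\le v\perp Cx+Dv+Eu\ge0,\qquad u\in\mathcal U,\tag{3}$$

in which the pair $(u,v)$ acts as the control.

Vieira et al. (2019, Theorem 3), building on Guo and Ye (2016) and Clarke and de Pinho (2010), obtain an absolutely continuous adjoint state under a local error bound and the bounded slope condition. For (3) with a constrained control, they verify the latter when $C=0$ or when $D$ is positive diagonal, and they leave wider classes open. The condition makes the admissible controls depend on the state in a Lipschitz way. It thus excludes relays and the state constraints hidden in (3), and without it their conclusion is false (Example 12). Li and Ye (2016) replace it by other qualifications, which still lead to a continuous adjoint state.

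Hybrid maximum principles allow the adjoint state to jump (Dmitruk and Kaganovich (2008)). In the regional versions of Barles et al. (2018) and Bayen et al. (2024), the partition of the state space is given, and the trajectory has finitely many junctions satisfying transversality conditions. A general LCS comes with no such partition, and its junctions may be tangential to any order.

Our main result, Theorem 11, removes the bounded slope condition for (3), whatever the matrices, when $\mathcal U$ is a finite union of polyhedra. We construct a finite partition of $\mathbb R^n$ into polyhedral cells, independent of the endpoints and of the minimizer. The maximum principle then holds along these cells, away from a closed, nowhere dense set of Zeno times. The information obtained is tangential: it concerns the components of the adjoint state, and the velocities, that are parallel to the current cell.

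Several ingredients are borrowed. Stratified dynamics come from Bressan and Hong (2007), and normal controllability from Barles and Chasseigne (2015). The use of Ekeland's principle goes back to Clarke (1976), and the change of time is classical (Vinter (2010)). Arutyunov and Aseev (1997) exclude degenerate multipliers by combining the Hamiltonian condition with an inward pointing velocity. Lemma 8 adapts the rational complementarity technique of Heemels et al. (1999).

Section 2 proves a general theorem for (1)(2), which gives back the theorem of Vieira et al. (2019) for bounded minimizers in the sense of Definition 1. Section 3 shows that it applies to the LCS above, and ends with two examples. Standard tools are stated in Appendix A.

## 2. NECESSARY CONDITIONS

An arc is an absolutely continuous function. A *solution* is an arc with a bounded measurable control satisfying (2), apart from the endpoint conditions. We write $\partial$ and $\mathcal N$ for the limiting subdifferential and normal cone, $\partial^C$ and $\mathcal N^C$ for those of Clarke, and $T_Q(y)$ for the tangent cone to a polyhedron $Q$ at $y$.

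**Definition 1.** Let $R\in(0,\infty]$. A solution $(x^*,u^*)$ joining $x_0$ to $x_f$ in time $T^*>0$ is a *local minimizer of radius $R$* if, for each $\rho<R$, there is $\varepsilon>0$ with the following property. Let $x$ be an arc on $[0,T^*]$ joining $x_0$ to $x_f$, let $u$ be measurable and let $\alpha\ge0$ be integrable. If

$$\dot x=\alpha\phi(x,u),\qquad |u-u^*|\le\rho,\qquad (x,u)\in S\ \text{ a.e. on }\{\alpha>0\},$$

and $\int(|\dot x-\dot x^*|+|\alpha-1|)\le\varepsilon$, then $\int\alpha\ge T^*$.

*Remark 2.* The change of time $s=\int_0^t\alpha$ turns such a triple into a solution of duration $\int\alpha$. Hence global minimizers satisfy the definition with $R=\infty$. So do the local minimizers of Vieira et al. (2019), with the same $R$, if $R=\infty$ or $u^*$ is continuous.

Otherwise, comparing controls after a change of time is necessary. Take $\dot x=u$ with $0\le u-1\perp3-u\ge0$, $x_0=0$, $x_f=4$, and let $u^*=1$ on $[0,1]$ and $u^*=3$ on $(1,2]$. No other control stays within distance $1$ of $u^*$ at equal times. Yet the adjoint state would be constant with $\lambda_0=p=3p$, hence trivial.

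**Definition 3.** A *stratification* is a finite partition of $\mathbb R^n$ into relatively open convex polyhedra, called *cells*, such that the closure of each cell is a union of cells. For a cell $M$, let $L_M$ be the subspace parallel to $M$, and set

$$S_M=\operatorname{cl}\{(x,u)\in S:\ x\in M,\ \phi(x,u)\in L_M\},\qquad S_M(x)=\{u:(x,u)\in S_M\}.\tag{4}$$

Given $(x^*,u^*)$, we write $M(t)$ for the cell containing $x^*(t)$, $L(t)=L_{M(t)}$, and $\Pi(t)$ for the orthogonal projection onto $L(t)$.

We shall use four elementary facts.

- For $s$ near $t$, we have $M(t)\subset\overline{M(s)}$, hence $L(t)\subset L(s)$.
- The set $\Gamma$ of times near which $M(\cdot)$ is not constant is closed and nowhere dense. Indeed, in any open interval, $M(\cdot)$ is constant near a time that maximizes $\dim M(t)$.
- An arc with $x(t)\in\overline{M(t)}$ for all $t$ satisfies $\dot x(t)\in L(t)$ a.e. In particular, $u^*(t)\in S_{M(t)}(x^*(t))$ a.e.
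- If $Q$ is a closed polyhedron and $y\in Q$, then

$$y'+d\in Q\quad\text{for all }y'\in Q\text{ near }y\text{ and all small }d\in T_Q(y).\tag{5}$$

The next assumption replaces the bounded slope condition. It only compares states in the closure of one cell.

**Assumption 4.** For each $\rho<R$ there are $k,\varepsilon>0$ such that, for almost every $t$ and all $x,x'\in\overline{M(t)}$ within distance $\varepsilon$ of $x^*(t)$,

$$u\in S_{M(t)}(x),\ |u-u^*(t)|\le\rho\ \Longrightarrow\ \operatorname{dist}(u,S_{M(t)}(x'))\le k|x-x'|.\tag{6}$$

Let $V_\rho(t)$ be the convex hull of $0$ and the velocities $\phi(x^*(t),u)$ with $u\in S_{M(t)}(x^*(t))$ and $|u-u^*(t)|\le\rho$. Let $K^-(t_0)$ be the intersection of the cones $T_{\overline M}(x^*(t_0))$ over the cells $M$ visited at times $t<t_0$ arbitrarily close to $t_0$. Define $K^+(t_0)$ likewise with $t>t_0$. These polyhedral cones contain $L(t_0)$.

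**Definition 5.** A time $t_0\in[0,T^*]$ is *regular* if there are $c>0$ and $\rho<R$ such that, for almost every $t\in[0,T^*]$ near $t_0$,

$$\{\xi\in L(t):|\xi|\le c\}\subset\begin{cases}V_\rho(t)+K^-(t_0)&\text{if }t<t_0,\\ V_\rho(t)-K^+(t_0)&\text{if }t>t_0.\end{cases}\tag{7}$$

It is *controllable* if (7) holds with $L(t_0)$ in place of both cones.

It is *simple* if $M(\cdot)$ is constant just before $t_0$ and just after $t_0$ and if, when $0<t_0<T^*$, there are finitely many solutions $(x^j,u^j)$ on a neighbourhood of $t_0$, called *companions*, such that:

1. $x^j(t)\in\overline{M(t)}$ for all $t$;
2. every convex combination of the companions and $(x^*,u^*)$ is a solution;
3. the vectors $x^j(t_0)-x^*(t_0)$ positively span $L(t_0)$.

Every time outside $\Gamma$ is controllable, and every controllable time is regular.

**Theorem 6.** Let $(x^*,u^*)$ be a local minimizer of radius $R$, and let Assumption 4 hold for some stratification. Suppose that all times are regular, except finitely many which are simple. Then there are $\lambda_0\in\{0,1\}$ and a bounded function $p$ on $[0,T^*]$, with $p(t)\in L(t)$, such that

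$$\|p\|_{L^\infty}>0,\tag{8a}$$

$$\Pi(t_0)p(\cdot)\text{ is Lipschitz near }t_0,\text{ for every }t_0\in[0,T^*].\tag{8b}$$

Moreover, for almost every $t$, the derivative $\dot p(t):=\frac{d}{ds}\Pi(t)p(s)|_{s=t}$ satisfies

$$\dot p(t)\in\operatorname{conv}\big\{q\in L(t):\ (q,0)\in\big(\partial\langle-p(t),\phi\rangle+\mathcal N_{S_{M(t)}}\big)(x^*(t),u^*(t))\big\},\tag{8c}$$

and, for all $u\in S_{M(t)}(x^*(t))$ with $|u-u^*(t)|<R$,

$$\langle p(t),\phi(x^*(t),u)\rangle\le\langle p(t),\phi(x^*(t),u^*(t))\rangle=\lambda_0.\tag{8d}$$

If all times are controllable, then $(\lambda_0,p(t))\ne0$ for every $t$.

**Proof.** We keep the constraints exact, penalize the defect in the differential equation, and obtain $p$ as a limit of normalized defects.

*Step 1: an auxiliary problem.* Fix radii $0<\rho_0<\rho_1<\cdots\to R$. Choose $\eta_0>0$ so that the intervals $|t-\tau|\le\eta_0$ around the nonregular times $\tau$ are disjoint and Definition 5 applies on them. Fix $\eta_0>\eta_1>\cdots\to0$.

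Replacing each companion by a convex combination close to $(x^*,u^*)$, we may assume that $x^j(t)\in M(t)$ and $|u^j-u^*|\le\rho_0$. Let $\mathcal C_\tau$ be the convex hull of $(x^*,u^*)$ and the companions at $\tau$. There are no companions if $\tau$ is an endpoint.

Fix $i\ge1$. Call the intervals $|t-\tau|\le\eta_i$ the *gaps*, and let $\mathcal D$ be their complement in $[0,T^*]$. With $k,\varepsilon$ given by Assumption 4 for $\rho_i$, put

$$X(t)=\{x\in\overline{M(t)}:|x-x^*(t)|\le\varepsilon\},$$

$$U(t,x)=\{u\in S_{M(t)}(x):|u-u^*(t)|\le\rho_i\}\cup\{u:|u-u^*(t)|=\rho_i\},$$

$$f(t,x,u)=\chi(|u-u^*(t)|)\,\phi(x,u).$$

Here $\chi$ is a Lipschitz function with values in $[0,1]$, equal to $1$ on $[0,\rho_{i-1}]$ and to $0$ at $\rho_i$.

The map $U(t,\cdot)$ has nonempty compact values and is $k$-Lipschitz on $X(t)$. Indeed, if the point given by (6) leaves the ball, the segment leading to it meets the sphere. Also $f(t,x,u)\in L(t)$ for $u\in U(t,x)$.

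Let $\mathcal Y$ be the set of triples $z=(x,u,\alpha)$ such that:

- $x$ is an arc joining $x_0$ to $x_f$, with $x(t)\in X(t)$ for all $t$;
- $u(t)\in U(t,x(t))$ a.e., and $\alpha\ge1/2$ is integrable;
- on the gap around $\tau$, $\alpha=1$ and $(x,u)$ agrees with an element of $\mathcal C_\tau$.

The defect $e=\dot x/\alpha-f(t,x,u)$ lies in $L(t)$ a.e. and vanishes on the gaps. For $\nu\in(0,1)$, define

$$J(z)=\Big[\Big(\int\alpha-T^*+\nu^2\Big)_+^2+\int\alpha|e|^2\Big]^{1/2}.\tag{9}$$

Below, constants $\kappa$ are independent of $i$ and $\nu$, and constants $\kappa_i$ are independent of $\nu$. The number $\nu=\nu_i$ is chosen last. It meets finitely many smallness requirements, including $\kappa_i\sqrt{\nu_i}\to0$ for each constant $\kappa_i$ that occurs.

The set $\{J\le1\}$ is complete for the $L^1$ distance, and $J$ is lower semicontinuous on it. To see this, take a Cauchy sequence $(z_l)$. We may assume that it converges a.e. and that $\sqrt{\alpha_l}\,e_l$ converges weakly in $L^2$. Since $\alpha_lf_l$ converges in $L^1$ and $\sqrt{\alpha_l}$ in $L^2$, the derivatives $\dot x_l$ converge weakly in $L^1$. Thus the limit belongs to $\mathcal Y$, and the weak limit of $\sqrt{\alpha_l}\,e_l$ is $\sqrt\alpha\,e$.

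At $z^*=(x^*,u^*,1)$ we have $J(z^*)=\nu^2$. Ekeland's principle (A1) gives $z=(x,u,\alpha)$ with $J:=J(z)\le\nu^2$ and $\|z-z^*\|_{L^1}\le\nu$, which minimizes $J(\cdot)+\nu\|\cdot-z\|_{L^1}$ on $\mathcal Y$. It follows that $\|\dot x-\dot x^*\|_{L^1}\le\kappa_i\nu$. In particular, the constraint $|x-x^*|\le\varepsilon$ is inactive.

If $J=0$, the triple $(x,u,\alpha\chi(|u-u^*|))$ has duration at most $T^*-\nu^2$, which contradicts Definition 1 for small $\nu$. So $J>0$. Using $J'-J\le(J'^2-J^2)/(2J)$, we get

$$\frac{J(z')^2-J^2}{2J}+\nu\|z'-z\|_{L^1}\ge0\qquad\forall z'\in\mathcal Y.\tag{10}$$

Set $p=e/J$ and $\lambda=(\int\alpha-T^*+\nu^2)_+/J$. Then

$$\lambda^2+\int\alpha|p|^2=1.\tag{11}$$

*Step 2: variations of the clock and of the control.* The derivative of $|\dot x-\alpha f|^2/\alpha$ with respect to $\alpha$ is $-2\langle e,f\rangle-|e|^2$. Vary $\alpha$ alone, on subsets of $\mathcal D$ where $\alpha$ and $\dot x$ are bounded. Then (10) gives, a.e. on $\mathcal D$,

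$$\langle p,f\rangle+\tfrac J2|p|^2-\lambda\le\nu,\qquad\text{and this quantity is}\ge-\nu\text{ where }\alpha>\tfrac12.\tag{12}$$

We claim that, for almost every $t\in\mathcal D$ and all $u'\in U(t,x(t))$,

$$\alpha\langle p,f(t,x,u')-f(t,x,u)\rangle\le\nu|u'-u|.\tag{13}$$

Suppose not. Then some measurable $u'(\cdot)$ violates (13) on a set $\mathcal A\subset\mathcal D$ of positive measure on which $M(t)$ is a fixed cell $M$. Put $\Delta=f(t,x,u')-f(t,x,u)$, which lies in $L_M$ on $\mathcal A$. Shrink $\mathcal A$ to its intersection with a small interval $I$ around one of its density points $t_0$.

Choose $d$ so that $d+\xi\in T_{\overline M}(x(t_0))$ for all $\xi\in L_M$ with $|\xi|\le1$. Let $\zeta\ge0$ be a Lipschitz function equal to $1$ on $I$ and supported in a slightly larger interval.

For small $s>0$, split $I$ into subintervals on each of which $\int1_{\mathcal A}\alpha|\Delta|\le s^2$. By Lyapunov's theorem (A2), there is $\mathcal A_s\subset\mathcal A$ carrying, on each subinterval, the fraction $s$ of the integral of $1_{\mathcal A}(\alpha\Delta,|u'-u|)$. The function

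$$w_s(t)=\int_0^t(1_{\mathcal A_s}-s1_{\mathcal A})\,\alpha\Delta$$

takes values in $L_M$, vanishes outside $I$, and satisfies $|w_s|\le s^2$. Since $\overline M\subset\overline{M(t)}$ near $t_0$, property (5) shows that $x_s=x+w_s+s^2\zeta d$ stays in $X(t)$.

Let $u_s(t)$ be a measurable nearest point of $U(t,x_s(t))$ to $u'(t)$ on $\mathcal A_s$, and to $u(t)$ elsewhere. The defect of $(x_s,u_s,\alpha)$ is $e-s1_{\mathcal A}\Delta+O(s^2)$, uniformly in $t$. Dividing (10) by $s$ and letting $s\to0$ gives

$$\int_{\mathcal A}\big(\nu|u'-u|-\alpha\langle p,\Delta\rangle\big)\ge0,$$

a contradiction. This proves (13).

Now combine (12), (13) and the Lipschitz continuity of $U(t,\cdot)$. For almost every $t\in\mathcal D$ and all $u'\in S_{M(t)}(x^*(t))$ with $|u'-u^*(t)|\le\rho_{i-1}$,

$$\langle p(t),\phi(x^*(t),u')\rangle\le\lambda+\kappa_i\nu(1+|p(t)|).\tag{14}$$

*Step 3: variations of the state.* For $t\in\mathcal D$ and $y\in X(t)$, let

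$$\psi_t(y)=\min_{u'\in U(t,y)}\{-\langle p(t),f(t,y,u')\rangle+3\nu|u'-u(t)|\}.$$

This function has Lipschitz constant $\kappa_i(|p(t)|+\nu)$. By (13) and $\alpha\ge1/2$, the unique minimizer at $y=x(t)$ is $u(t)$, and any other point of $U(t,x(t))$ exceeds the minimum by at least $\nu$ times its distance to $u(t)$. Comparing a minimizer $u'$ at $y$ with a nearest point of $U(t,x(t))$, we obtain

$$\nu|u'-u(t)|\le\kappa_i(|p(t)|+\nu)\,|y-x(t)|.$$

Let $\mathcal E=\{t:|u(t)-u^*(t)|\ge\rho_0\}$. For $t\notin\mathcal E$ and $y$ near $x(t)$, the minimizers lie within $\rho_0$ of $u^*(t)$, where $\chi=1$. Assumption 4 for $\rho_0$ then shows that $\psi_t$ has Lipschitz constant $\kappa(|p(t)|+\nu)$ near $x(t)$.

Let $\sigma(t;d)$ be the upper Dini derivative of $\psi_t$ at $x(t)$ in a feasible direction $d$. We have

$$\alpha|\sigma(t;d)|+\nu|d|\le\gamma(t)|d|,\qquad\gamma:=\alpha(\kappa+\kappa_i1_{\mathcal E})(|p|+\nu).$$

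Since $\int_{\mathcal E}\alpha\le\kappa\nu$, (11) and the Cauchy–Schwarz inequality give, uniformly over measurable sets $\mathcal A$,

$$\int_{\mathcal A}\gamma\le\kappa|\mathcal A|^{1/2}+o(1)\qquad(i\to\infty).\tag{15}$$

Let $\xi$ be Lipschitz, supported in $\mathcal D\cap(0,T^*)$, and such that $x+s\xi$ stays in $X(t)$ for small $s>0$. Use as control $u_s$ a measurable minimizer for $\psi_t(x+s\xi)$, and write $f_s=f(t,x+s\xi,u_s)$. The new defect satisfies

$$\alpha(e_s-e)=s\dot\xi-\alpha(f_s-f),\qquad|f_s-f|\le O(s)(1+|p|).$$

Hence $\int\alpha|e_s-e|^2=O(s^2)$. Moreover,

$$-\alpha\langle p,f_s-f\rangle+\nu|u_s-u|\le\alpha\big(\psi_t(x+s\xi)-\psi_t(x)\big).$$

By (10) and Fatou's lemma,

$$\int_{\mathcal D}\big(\langle p,\dot\xi\rangle+\alpha\,\sigma(t;\xi)+\nu|\xi|\big)\ge0.\tag{16}$$

We may also let $\xi=x^j-x$ on one gap, replacing $u$ there by $u+s(u^j-u)$. The defect on the gap stays zero, so (16) then holds with right-hand side $-\kappa\nu$.

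*Step 4: bounds and nontriviality.* We restore the index $i$. By (11), we may assume that $\lambda_i\to\lambda_0$, that $p_i\rightharpoonup p$ in $L^2$, and that $(u_i,\alpha_i)\to(u^*,1)$ a.e. Also $x_i\to x^*$ uniformly. By (15), the functions $\gamma_i$ are uniformly integrable.

Let $t_0$ be regular. By (5), there is a neighbourhood of $t_0$ in which, for all large $i$, (16) applies to $\xi=\zeta(t)d$ with $\zeta\ge0$, in the following cases:

- $d\in L(t_0)$;
- $d\in K^-(t_0)$ and $\zeta$ is supported to the left of $t_0$;
- $d\in K^+(t_0)$ and $\zeta$ is supported to the right of $t_0$.

On the corresponding open intervals we obtain, in the sense of distributions,

$$\frac d{dt}\langle p_i,d\rangle\le\gamma_i|d|.\tag{17}$$

For a unit vector $d\in K^-(t_0)$, small $r>0$ and almost every $t<t_0$ near $t_0$, it follows that

$$\langle p_i(t),d\rangle\le\frac1r\int_{t-r}^t\langle p_i,d\rangle+\kappa\sqrt r+o(1).\tag{18}$$

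So the essential supremum of $\langle p_i,d\rangle_+$ on a smaller left neighbourhood is bounded. If $p=0$, it tends to zero, because the averages in (18) tend to zero uniformly for each fixed $r$.

Let $d_1,\dots,d_N$ be unit generators of $K^-(t_0)$. By (7), $c\,p_i(t)/|p_i(t)|$ is the sum of an element of $V_\rho(t)$ and a bounded nonnegative combination of the $d_l$. Taking the scalar product with $p_i(t)$ and using (14), we get

$$c|p_i(t)|\le\lambda_i+o(1)(1+|p_i(t)|)+\kappa\sum_l\langle p_i(t),d_l\rangle_+ .$$

Thus $p_i$ is uniformly bounded to the left of $t_0$, and tends to zero uniformly there if $(\lambda_0,p)=0$. The right side is treated in the same way, with $-K^+(t_0)$ and averages over $[t,t+r]$.

Now let $\tau$ be nonregular. For small $\nu_i$, we have $x_i(t)\in M(t)$ on the two compact intervals $\eta_i\le|t-\tau|\le\eta_0$. There (17) holds for every $d\in L(t)$, so $|\dot p_i|\le\gamma_i$. Since $p_i=0$ on the gap, the same two conclusions hold near $\tau$.

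By compactness, $\|p_i\|_{L^\infty}$ is bounded, and it tends to zero if $(\lambda_0,p)=0$. The latter would contradict (11). Hence $(\lambda_0,p)\ne0$.

*Step 5: passage to the limit.* Near a regular time $t_0$, (15) and (17) show that $\Pi(t_0)p_i$ converges uniformly. Countably many such neighbourhoods cover the regular times with $M(t)=M$, for each cell $M$. Since $p_i(t)\in L(t)$, we obtain $p_i\to p$ a.e. Then (12) and (14) give (8d), and (8a) follows because $(\lambda_0,p)\neq0$.

For almost every $t$ and all large $i$, we have $t\in\mathcal D\setminus\mathcal E$ and $x_i(t)\in M(t)$. Given $d\in L(t)$, (A3) applied to $\psi_t$ on the affine hull of $M(t)$ provides $q_i\in L(t)$ with $\sigma_i(t;d)\le\langle q_i,d\rangle$ and $|q_i|\le\kappa(|p_i(t)|+\nu_i)$, such that

$$\operatorname{dist}\Big((q_i,0),\ \big(\partial\langle-p_i(t),\phi\rangle+\mathcal N_{S_{M(t)}}\big)(x_i(t),u_i(t))\Big)\le3\nu_i.$$

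Let $Q(t)$ be the compact set of those $q$ inside the braces in (8c) that satisfy $|q|\le\kappa|p(t)|$. Limiting subdifferentials and normal cones have closed graphs, so

$$\bar\sigma(t;d):=\limsup_i\alpha_i(t)\sigma_i(t;d)\le\max_{q\in Q(t)}\langle q,d\rangle.$$

Apply Fatou's lemma to (16), using the uniform integrability of $\gamma_i$. Near a regular time $t_0$, for every $d\in L(t_0)$, we obtain

$$\frac d{dt}\langle p,d\rangle\le\bar\sigma(t;d)\le\kappa|p(t)||d|.\tag{19}$$

So $\Pi(t_0)p$ has a Lipschitz representative near $t_0$. Using a countable dense set of directions $d$, separation gives $\dot p(t)\in\operatorname{conv}Q(t)$ at almost every nearby $t$ with $M(t)=M(t_0)$. This proves (8c).

It remains to cross a nonregular time $\tau$. By (19), $p$ is Lipschitz on each side of $\tau$, which suffices if $\tau$ is an endpoint. Otherwise, let $[a,b]$ be the gap. Take $\xi=x^j-x_i$ on $[a,b]$, and extend it linearly to zero on $[a-r,a]$ and $[b,b+r]$. This variation is feasible, since $x_i$ and $x^j$ lie in the same relatively open cell at $a$, and also at $b$. Letting $r\to0$ in the gap version of (16) gives

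$$\langle p_i(a),\xi(a)\rangle-\langle p_i(b),\xi(b)\rangle\ge-\kappa\nu_i.$$

By (15), $p_i(a)\to p(\tau-)$ and $p_i(b)\to p(\tau+)$. Therefore

$$\langle p(\tau-)-p(\tau+),\,x^j(\tau)-x^*(\tau)\rangle\ge0\quad\text{for all }j.$$

These vectors positively span $L(\tau)$, so $\Pi(\tau)p$ has no jump at $\tau$.

For every $t_0$, define $p(t_0)$ as the value at $t_0$ of the Lipschitz representative of $\Pi(t_0)p$. Since $L(t_0)\subset L(t)$ for nearby $t$, these choices are consistent, and (8b) holds. If $\lambda_0>0$, we divide $(\lambda_0,p)$ by $\lambda_0$.

Finally, suppose that all times are controllable and $\lambda_0=0$. By (7) and (8d), $|p|$ is bounded by a multiple of $|\Pi(t_0)p|$ a.e. near each $t_0$. By (19) and Gronwall's lemma, near $t_0$ the function $p$ vanishes either everywhere or nowhere. Its zero set is thus open and closed, and it is empty by (8a). ∎

Recall that the *bounded slope condition* asks for $k,\varepsilon>0$ such that, for almost every $t$, $|a|\le k|b|$ for every proximal normal $(a,b)$ to $S$ at a point with $|x-x^*(t)|\le\varepsilon$ and $|u-u^*(t)|\le R$. The *local error bound* asks that the distance to $S$ be locally bounded by a multiple of the constraint violation.

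**Corollary 7.** Let $(x^*,u^*)$ be a local minimizer of radius $R$. Suppose that the bounded slope condition holds, and that the local error bound holds at $(x^*(t),u^*(t))$ for almost every $t$. Then Theorem 6 applies with the single cell $\mathbb R^n$, $p$ is Lipschitz, and $(\lambda_0,p(t))\neq0$ for all $t$. There are measurable multipliers such that, almost everywhere,

$$(\dot p,0)\in\partial^C\langle-p,\phi\rangle+\nabla g^{\intercal}\lambda^g+\nabla h^{\intercal}\lambda^h-\nabla G^{\intercal}\lambda^G-\nabla H^{\intercal}\lambda^H+\{0\}\times\mathcal N^C_{\mathcal U}(u^*).$$

Here $\lambda^g\ge0$, and each of $\lambda^g_l,\lambda^G_l,\lambda^H_l$ vanishes when the corresponding constraint function is nonzero.

**Proof.** By (A4), $x\mapsto\{u:(x,u)\in S\}$ has the Aubin property with constant $k+1$ at each point of $S$ interior to the tube. Continuing along the segment $[x,x']$ gives (6), once $\varepsilon$ is so small that $\rho+2(k+1)\varepsilon<R$. All times are controllable. The multipliers come from (8c) and (A5), by taking convex combinations and a measurable selection. ∎

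## 3. APPLICATION TO LCS

We call (2) *affine* if $\phi,g,h,G,H$ are affine and $\mathcal U$ is a finite union of closed convex polyhedra. This includes (3) for such $\mathcal U$, with any matrices. The set $S$ is then a finite union of closed convex polyhedra, which we fix and call *modes*.

### 3.1 A stratification along which the slopes are bounded

A set is *semilinear* if it is defined by a Boolean combination of finitely many affine inequalities. For a closed polyhedron $Q\subset\mathbb R^n\times\mathbb R^m$, consider the arcs with bounded controls that satisfy $\dot x=\phi(x,u)$ and $(x,u)\in Q$ a.e. Let $Y^+(Q)$ be the set of values $x(0)$ of such arcs defined on some interval $[0,\epsilon]$ with $\epsilon>0$. Define $Y^-(Q)$ likewise with $[-\epsilon,0]$.

**Lemma 8.** If $\phi$ is affine, then $Y^+(Q)$ and $Y^-(Q)$ are semilinear.

**Proof.** By time reversal, it suffices to treat $Y^+$. For small $\theta>0$, consider the implicit Euler step

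$$x=y+\theta\,\phi(x,u),\qquad(x,u)\in Q,\qquad|u|_\infty\le\theta^{-1/2}.\tag{20}$$

Solving for $x$ leaves linear inequalities in $u$. The coefficients of $u$ are rational in $\sqrt\theta$ and do not depend on $y$. A rational function has constant sign for small $\theta>0$, so Fourier–Motzkin elimination can be carried out for all small $\theta$ at once.

After clearing denominators, there are finitely many functions $r_l$, polynomial in $\sqrt\theta$ and affine in $y$, with the following property. For all small $\theta$ and all $y$, (20) is solvable if and only if $r_l(\sqrt\theta,y)\ge0$ for every $l$.

Let $Y$ be the set of $y$ for which these inequalities hold for all small $\theta$. Each of them says that the first nonzero coefficient of a polynomial, if any, is positive. So $Y$ is semilinear. We show that $Y=Y^+(Q)$.

Let $(x,u)$ be a trajectory in $Q$ on $[0,\epsilon]$ starting from $y$. Let $(x_\theta,u_\theta)$ be its average for the probability density proportional to $e^{-t/\theta}$. This point lies in $Q$ and is bounded uniformly in $\theta$. Integration by parts gives

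$$x_\theta=y_\theta+\theta\,\phi(x_\theta,u_\theta),\qquad y_\theta=\frac{y-e^{-\epsilon/\theta}x(\epsilon)}{1-e^{-\epsilon/\theta}}.$$

Hence $r_l(\sqrt\theta,y_\theta)\ge0$ for small $\theta$, and so $r_l(\sqrt\theta,y)\ge-O(e^{-\epsilon/\theta})$. A polynomial with this lower bound is nonnegative for small $\theta$. Thus $y\in Y$.

Conversely, let $y\in Y$. Minimize $|u|_\infty$ subject to the first two constraints in (20). This linear program attains its minimum at a vertex, and one basis is optimal along some sequence $\theta\to0$. The corresponding $u(\theta)$ is rational in $\theta$, so it is feasible for all small $\theta$. It has no pole at zero, because $|u(\theta)|_\infty\le\theta^{-1/2}$ along the sequence.

We therefore have convergent expansions $u(\theta)=\sum a_l\theta^l$ and $x(\theta)=\sum b_l\theta^l$. Put

$$\tilde u(t)=\sum a_l\frac{t^l}{l!},\qquad\tilde x(t)=\sum b_l\frac{t^l}{l!}.$$

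Comparing coefficients in (20) shows that $\tilde x(0)=y$ and $\dot{\tilde x}=\phi(\tilde x,\tilde u)$. For each inequality defining $Q$, the slacks of $(x(\theta),u(\theta))$ and $(\tilde x(t),\tilde u(t))$ either both vanish identically or have leading coefficients of the same sign. So $(\tilde x,\tilde u)$ stays in $Q$ for small $t\ge0$. ∎

For a mode $P$ and a cell $M$, define the polyhedron

$$P_M=\{(x,u)\in P:\ x\in\overline M,\ \phi(x,u)\in L_M\}.$$

We call a stratification *adapted* if, for all $P$ and $M$:

(i) the projection of $P_M$ on the state space either equals $\overline M$ or is disjoint from $M$;

(ii) each cell in $\overline M\setminus M$ is contained in $Y^+(P_M)$ or disjoint from it, and likewise for $Y^-(P_M)$.

**Proposition 9.** Every affine system has an adapted stratification, depending only on $\phi$ and the modes. For any adapted stratification, Assumption 4 holds along every solution, with $R=\infty$.

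**Proof.** We construct the cells in order of decreasing dimension $d=n,\dots,0$. At stage $d$, the part of $\mathbb R^n$ not yet covered is a finite union $X_d$ of closed polyhedra of dimension at most $d$. We also carry a finite list of semilinear sets. Initially $X_n=\mathbb R^n$ and the list is empty.

Let $\Lambda$ range over the affine hulls of the $d$-dimensional polyhedra composing $X_d$, with direction spaces $L_\Lambda$. Choose a finite arrangement of hyperplanes for which each of the following is a union of relatively open faces:

- the polyhedra composing $X_d$;
- the sets in the list;
- the projections of the polyhedra $\{(x,u)\in P:\ x\in\Lambda,\ \phi(x,u)\in L_\Lambda\}$.

The $d$-dimensional faces in $X_d$ become cells, and the remaining faces in $X_d$ form the closed set $X_{d-1}$. Each new cell $M$ spans some $\Lambda$, so it satisfies (i). We add $\overline M$ and the sets $Y^\pm(P_M)$ to the list, as Lemma 8 allows.

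Since $\overline M\setminus M\subset X_{d-1}$, the cells meeting this set are constructed later and respect the list. Hence $\overline M$ is a union of cells, and (ii) holds.

For an adapted stratification, $S_M$ is the union of those $P_M$ that project onto $\overline M$. Their fibres are Lipschitz on $\overline M$ by (A6), which gives (6). ∎

### 3.2 The maximum principle

Fix an adapted stratification and a local minimizer.

**Definition 10.** A time $t_0$ is *non-Zeno* if, on each side of $t_0$ within $[0,T^*]$, there is an open interval with endpoint $t_0$ on which $x^*$ stays in one cell and $(x^*,u^*)$ stays a.e. in one mode. All other times are *Zeno*. The *exceptional set* $Z$ consists of the Zeno times that lie in the closure of the set of nonregular times.

**Theorem 11.** Consider an affine system with an adapted stratification, and a local minimizer of radius $R$ with bounded control.

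1. The set $Z$ is closed and nowhere dense.
2. On every compact interval of positive length disjoint from $Z$, there are $\lambda_0\in\{0,1\}$ and a bounded function $p(t)\in L(t)$ satisfying (8a)–(8d).
3. If the minimizer is piecewise analytic, with finitely many pieces that are analytic up to their endpoints, then $Z$ is empty and the conditions hold on all of $[0,T^*]$.

For the LCS (3), condition (8c) yields measurable functions $\lambda^G$, $\lambda^H$ and $\hat p(t)\in p(t)+L(t)^\perp$ such that, almost everywhere,

$$\begin{aligned}&\dot p=-\Pi(t)\big(A^{\intercal}\hat p+C^{\intercal}\lambda^H\big),\\&0=B^{\intercal}\hat p+\lambda^G+D^{\intercal}\lambda^H,\\&F^{\intercal}\hat p+E^{\intercal}\lambda^H\in\mathcal N^C_{\mathcal U}(u^*),\\&\lambda^G_l\,v^*_l=0,\qquad\lambda^H_l\,(Cx^*+Dv^*+Eu^*)_l=0\quad\text{for all }l.\end{aligned}\tag{21}$$

**Proof.** The Zeno times form a closed set, and the nonregular times lie in $\Gamma$. This proves item 1.

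We next show that every non-Zeno time $t_0$ is simple. We may assume that $0<t_0<T^*$. Let $M^\pm$ and $P^\pm$ be the cells and modes on its two sides. On these sides the minimizer lies in $Q^\pm:=(P^\pm)_{M^\pm}$, so $x^*(t_0)\in Y^\pm(Q^\pm)$. We claim that

$$M(t_0)\subset Y^-(Q^-)\cap Y^+(Q^+).$$

If $M^+\ne M(t_0)$, the inclusion in $Y^+(Q^+)$ follows from (ii). If $M^+=M(t_0)$, then by (i) and (A6) the least-norm element of the fibre of $Q^+$ is a continuous feedback on $M^+$. Its velocity is parallel to $M^+$, so Peano's theorem gives a trajectory from each point of $M^+$. The left side is treated in the same way.

Choose finitely many $y^j\in M(t_0)$ such that the vectors $y^j-x^*(t_0)$ positively span $L(t_0)$. Through each $y^j$, join a backward trajectory in $Q^-$ to a forward trajectory in $Q^+$. These are companions, because $Q^\pm$ are convex and $\phi$ is affine. So $t_0$ is simple.

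Let $[a,b]$ be disjoint from $Z$. It contains only finitely many nonregular times, since an accumulation point of such times is Zeno and thus belongs to $Z$. Each of them is non-Zeno, hence simple. The restriction of the minimizer to $[a,b]$ is a local minimizer between its own endpoints, and it inherits these properties. Item 2 follows from Proposition 9 and Theorem 6.

For a piecewise analytic minimizer, every affine function of $(x^*,u^*)$ has constant sign just before and just after any given time. So there are no Zeno times, which proves item 3.

Finally, near the reference point, $S_{M(t)}$ is described by the constraints of (3) together with

$$x-x^*(t)\in L(t),\qquad Ax+Bv+Fu\in L(t).$$

Apply (A5). The multipliers of these two constraints lie in $L(t)^\perp$. The first is removed by $\Pi(t)$, and the second is absorbed in $\hat p$. Convex combinations and a measurable selection give (21). ∎

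While $x^*$ stays in an open cell, $\hat p=p$ and (21) is the usual weak stationarity system. At a junction $t_0$, however tangential, (8b) forces the jump of $p$ to be orthogonal to the cell containing $x^*(t_0)$.

### 3.3 Two examples

*Example 12 (the adjoint state must jump).* Consider

$$\dot x=1+v_1,\qquad0\le v_1\perp v_2-x\ge0,\qquad0\le v_2\perp1-v_1\ge0,$$

with $x_0=-1$ and $x_f=1$. The speed is $1$ for $x<0$ and $2$ for $x>0$. The identity $p\dot x=\lambda_0$ has no nontrivial continuous solution. With the cells $\{x<0\}$, $\{0\}$ and $\{x>0\}$, conditions (8a)–(8d) hold with $\lambda_0=1$, $p=1$ before the crossing and $p=1/2$ after it.

*Example 13 (the set $Z$ cannot be dropped).* Let $\mathbf e_j$ be the standard basis of $\mathbb R^4$, with indices modulo $4$. Consider

$$\dot x=Bv-w,\qquad0\le v\perp x\ge0,\qquad B\mathbf e_{j+3}=-\mathbf e_j-\tfrac14\mathbf e_{j+1}+\tfrac18\mathbf e_{j+2}.$$

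The control $(v,w)$ ranges over the pairs $(\mathbf e_{j+3},\theta\mathbf e_{j+1})$, with $\theta\in[0,1]$ for even $j$ and $\theta=0$ for odd $j$. Thus mode $j$ is available on the facet $x_{j+3}=0$ of the orthant. Take $x_0=\mathbf e_0+\frac12\mathbf e_1$ and $x_f=0$. The stratification by the signs of the coordinates is adapted, since each mode has velocities of a fixed sign pattern.

Start from $a_j\mathbf e_j+b_j\mathbf e_{j+1}$ with $a_j,b_j>0$. Only modes $j$ and $j-1$ are available nearby, and the second would make $x_{j-1}$ negative. So mode $j$ runs until $x_j$ or $x_{j+1}$ vanishes.

If $x_{j+1}$ vanishes first, or at the same time, the trajectory stops short of the target. Indeed, the sum of the vanishing coordinates then decreases strictly in every mode available nearby. Hence a solution reaching $0$ runs through infinitely many stages, with

$$a_{j+1}=b_j-\tfrac14a_j-W_j,\qquad b_{j+1}=\tfrac18a_j.$$

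Here $W_j\ge0$ is the integral of $\theta$ over stage $j$, and $W_j=0$ for odd $j$. The quantities $\ell_j=a_j/2-b_j$ and $m_j=a_j/4+b_j$ satisfy

$$\ell_0=0,\qquad\ell_{2j+2}=\tfrac14(\ell_{2j}+W_{2j}),\qquad m_{j+1}\le\tfrac14m_j,\qquad|\ell_j|\le2m_j.$$

So $\ell_{2j}=O(16^{-j})$, which forces $W_j=0$ for every $j$. There is therefore exactly one solution from $x_0$ to $0$. It is optimal, with $a_j=4^{-j}$ and $T^*=4/3$, and its only Zeno time is $T^*$.

Suppose that a bounded $p$ satisfies (8b)–(8d) on $[0,T^*]$. By (8c), it is constant during each stage. By (8b), its value during stage $j$ has the form $\pi_j\mathbf e_j+\pi_{j+1}\mathbf e_{j+1}+\pi_{j+2}\mathbf e_{j+2}$, for a single sequence $(\pi_j)_{j\ge0}$. The equality in (8d) reads

$$-\pi_j-\tfrac14\pi_{j+1}+\tfrac18\pi_{j+2}=\lambda_0.$$

The characteristic roots are $4$ and $-2$, so boundedness gives $\pi_j=-8\lambda_0/9$ for all $j$. The inequality in (8d), with $\theta>0$ and $j$ even, gives $\pi_{j+1}\ge0$. Hence $\lambda_0=0$ and $p=0$, and (8a) fails.

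## 4. CONCLUSION

For affine complementarity systems and minimizers with bounded controls, the bounded slope condition can be dispensed with. A stratification built from the data yields a nontrivial maximum principle along its cells, on every compact interval avoiding a closed, nowhere dense set of Zeno times. For nonlinear data, the same conclusion holds under Assumption 4 when all times are regular, apart from finitely many simple ones.

We have not shown that $Z$ has measure zero, and nonvanishing of $(\lambda_0,p(t))$ at every time is proved only when all times are controllable. The size of $Z$, and conditions across it that allow unbounded adjoint states, remain to be studied.

## Appendix A. TOOLS FROM VARIATIONAL ANALYSIS

**(A1)** (Ekeland (1974)). Let $J\ge0$ be lower semicontinuous on a complete metric space, with $J(z^*)\le\nu^2$. Then there is $z$ with $J(z)\le J(z^*)$ and $\operatorname{dist}(z,z^*)\le\nu$ that minimizes $J(\cdot)+\nu\operatorname{dist}(\cdot,z)$.

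**(A2)** (Lyapunov's convexity theorem). If $\omega$ is an integrable vector function on a measurable set $\mathcal A\subset\mathbb R$ and $s\in[0,1]$, then some measurable $\mathcal A'\subset\mathcal A$ satisfies $\int_{\mathcal A'}\omega=s\int_{\mathcal A}\omega$.

**(A3)** (Rockafellar and Wets (1998), Theorem 10.13 and the sum rule). Let $\psi(y)=\min\{\varphi(y,u):(y,u)\in\Sigma\}$, with $\Sigma$ compact and $\varphi$ locally Lipschitz. If $\bar u$ is the unique minimizer at $\bar y$, then every $q\in\partial\psi(\bar y)$ satisfies

$$(q,0)\in\partial\varphi(\bar y,\bar u)+\mathcal N_\Sigma(\bar y,\bar u).$$

If $\psi$ is Lipschitz near $\bar y$, its upper Dini derivative in a direction $d$ is at most $\max\{\langle q,d\rangle:q\in\partial\psi(\bar y)\}$.

**(A4)** (Mordukhovich's criterion; Rockafellar and Wets (1998), Theorem 9.40). Suppose that every limiting normal $(a,b)$ to the closed graph of a set-valued map at a point satisfies $|a|\le k|b|$. Then the map has the Aubin property at that point, with any constant greater than $k$.

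**(A5)** (Henrion et al. (2002); see also Guo and Ye (2016)). Let $\Phi$ be strictly differentiable, $\Omega$ closed and $\Phi(\bar z)\in\Omega$. If $\operatorname{dist}(z,\Phi^{-1}(\Omega))\le\kappa\operatorname{dist}(\Phi(z),\Omega)$ near $\bar z$, then

$$\mathcal N_{\Phi^{-1}(\Omega)}(\bar z)\subset\nabla\Phi(\bar z)^{\intercal}\mathcal N_\Omega(\Phi(\bar z)).$$

The hypothesis holds whenever $\Phi$ is affine and $\Omega$ is a finite union of closed convex polyhedra (Robinson (1981)).

**(A6)** (Hoffman (1952)). For a closed convex polyhedron $Q$, the fibre $\{u:(x,u)\in Q\}$ is a Lipschitz function of $x$, in the Hausdorff distance, on the projection of $Q$.
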